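\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\Dd}{\mathbb{H}_d^{\Delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\Cal}{\widehat{\operatorname{Cal}}}

\title{Eigenvectors Are Free: Exact Minimax Prediction\\ and Recalibration of Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density matrices of semantic embeddings are used to quantify the uncertainty of large language models, with eigenvalues read as probabilities of latent outcomes.
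These outcomes are never observed, however, and the eigenvectors that define them must be learned as well.
We prove that under the matrix log score this has no worst-case cost.
For every dimension $d$ and every horizon $n$, the minimax regret of density matrix prediction is exactly the minimax regret of classification with $d$ classes, and an explicit polynomial-time rule attains it.
This proves a conjecture of Koolen, Kot{\l}owski and Warmuth from 2011.
The analogous statement for the last-step minimax rule is false.
Our main tool is a criterion, involving only two eigenvalues at a time, that characterizes when a rank-one update is dominated by the observation of a latent class label.
As consequences, we obtain the exact cost of sequential recalibration over bins, a sharp moment inequality for the relative entropy of an empirical density matrix, and finite-sample tests of matrix calibration that need no assumption on the embeddings or their spectrum.
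\end{abstract}

\section{Introduction}

Several methods for quantifying the uncertainty of large language models summarize a distribution of answers by a density matrix and work with its eigenvalues \citep{nikitin2024}.
\citet{gruber2026} build a theory of calibration for such predictions.
They interpret the eigenvalues as probabilities of latent semantic outcomes, evaluate predictions with the matrix log score, and recalibrate by temperature scaling.

It is not clear how far this analogy with classification goes when data are finite.
Temperature scaling leaves the eigenvectors fixed, whereas matrix calibration requires them to be correct too.
A density matrix has about $d^2/2$ parameters, while a probability vector has $d-1$.
Moreover, an observed embedding usually belongs to no single latent outcome: it overlaps with all eigenvectors and rotates them.
One would therefore expect density matrices to be harder to learn, to recalibrate and to audit than class probabilities.

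\citet{koolen2011} conjectured that, for sequential prediction, they are \emph{exactly} as hard.
In this paper, we prove the conjecture.
A forecaster announces a density matrix $M_t$, then observes an arbitrary unit vector $y_t\in\R^d$, and pays $\ell(M_t,y_t)=-y_t^\intercal(\log M_t)y_t$.
We show that for all $d$ and $n$,
\begin{equation}\label{eq:headline}
\inf_{\text{forecaster}}\ \sup_{y_1,\dots,y_n}\Big[\sum_{t=1}^n \ell(M_t,y_t)-\min_{M}\sum_{t=1}^n\ell(M,y_t)\Big]
=\log\!\!\sum_{c_1+\dots+c_d=n}\!\binom{n}{c}\prod_{i=1}^d\Big(\frac{c_i}{n}\Big)^{c_i}.
\end{equation}
The right side is the minimax regret for $d$ classes \citep{shtarkov1987}.

The smallest case illustrates the statement.
For $d=n=2$, the optimal rule first predicts $I/2$.
It then places eigenvalue $4/5$ on $y_1$ and $1/5$ on the orthogonal direction.
If $y_2$ is parallel or orthogonal to $y_1$, as class labels would be, the regret is $\log 2.5\approx0.92$.
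If the two answers overlap partly, at an angle of $45^\circ$, it is about $0.78$.
Equation~\eqref{eq:headline} says that partial overlaps never help an adversary, however they are arranged over time and across dimensions.

Our \textbf{contributions} are the following.
\begin{itemize}
\item In Section~\ref{sec:latent}, we characterize the functions of the spectrum for which a rank-one update is dominated by a latent class label. We then show that the value function of the classification game is one of them.
\item In Section~\ref{sec:optimal}, we prove Equation~\eqref{eq:headline} and derive an exactly optimal recalibration procedure. We also show that the last-step minimax rule does pay for the eigenvectors.
\item In Section~\ref{sec:tests}, we prove that class labels maximize a family of exponential moments of the empirical relative entropy. This gives finite-sample tests of matrix calibration whose thresholds grow like $d$, not $d^2$.
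\end{itemize}

\section{Background}

We first recall the matrix log score and matrix calibration, and then review what is known about regret.
Logarithms are natural, $0^0=1$, $\R_+=[0,\infty)$, and $e_1,\dots,e_d$ is the standard basis.

\paragraph{Density matrices and the matrix log score.}
Let $\Hd$ be the set of symmetric positive semi-definite $d\times d$ matrices.
Those of trace one are the \textbf{density matrices}, denoted $\Dd$.
We write $\lambda(S)\in\R_+^d$ for the eigenvalues of $S\in\Hd$.
The density matrix of a random unit vector $Y$ is $\E[YY^\intercal]$.
The \textbf{matrix log score} of $M\in\Dd$ at a unit vector $y$ is
\begin{equation}
\ell(M,y)\coloneqq-y^\intercal(\log M)\,y,
\end{equation}
where the logarithm is taken on the range of $M$, and $\ell(M,y)=\infty$ for $y$ outside that range.
Its entropy is $H(M)\coloneqq-\tr[M\log M]$ and its divergence is $D(A,M)\coloneqq\tr[A(\log A-\log M)]$, which is nonnegative on density matrices.
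Classification is the special case of diagonal $M$ and $y\in\{e_1,\dots,e_d\}$.

\paragraph{Matrix calibration.}
Let $X$ be an input and $Y$ the embedding of its target answer.
Following \citet{gruber2026}, a predictor $F$ with values in $\Dd$ is \textbf{matrix calibrated} if $\E[YY^\intercal\mid F(X)]=F(X)$ almost surely.
Its calibration error is $\E[D(\E[YY^\intercal\mid F(X)],F(X))]$.
This is the amount by which the best post-processing of $F$ would lower its risk.

\paragraph{Regret in classification.}
A \textbf{forecaster} chooses $M_t\in\Dd$ as a function of $y_1,\dots,y_{t-1}$.
Put $S_t\coloneqq\sum_{j\le t}y_jy_j^\intercal$.
A constant prediction $M$ has total score $nH(S_n/n)+nD(S_n/n,M)$, so the \textbf{regret} against the best constant prediction is
\begin{equation}\label{eq:regret}
\Reg_n\coloneqq\sum_{t=1}^n\ell(M_t,y_t)-nH(S_n/n)=\sum_{t=1}^n\ell(M_t,y_t)+\tr[S_n\log S_n]-n\log n .
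\end{equation}
For $\sigma\in\R_+^d$ and an integer $r\ge0$, define
\begin{equation}\label{eq:Z}
Z_r(\sigma)\coloneqq\sum_{\substack{c\in\mathbb{N}_0^d\\ c_1+\dots+c_d=r}}\binom{r}{c}\prod_{i=1}^d(\sigma_i+c_i)^{\sigma_i+c_i},
\qquad C_{n,d}\coloneqq\frac{Z_n(0)}{n^n},
\end{equation}
where $\binom rc$ is the multinomial coefficient.
These functions are positive and symmetric, and
\begin{equation}\label{eq:rec}
Z_r(\sigma)=\sum_{i=1}^dZ_{r-1}(\sigma+e_i),\qquad \log Z_0(\lambda(S))=\tr[S\log S].
\end{equation}
In classification, the minimax regret is $\log C_{n,d}$ \citep{shtarkov1987}.
For fixed $d$, it equals $\frac{d-1}{2}\log\frac{n}{2\pi}+\log\frac{\pi^{d/2}}{\Gamma(d/2)}+o(1)$ \citep{xie2000}.

\paragraph{Regret for density matrices.}
The closest earlier work is \citet{koolen2011}.
They turn a classification rule into a matrix rule by applying it to the eigenvalues of $S_{t-1}$ in place of the class counts.
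They prove that the worst-case regret of the Laplace and Krichevsky--Trofimov rules is unchanged by this, and they conjecture the same for Shtarkov's optimal rule.
Neither of the first two rules is minimax: the second exceeds $\log C_{n,d}$ by $\frac{d-1}2\log2+o(1)$ \citep{xie2000}.
Both simply add a multiple of the identity to $S_{t-1}$ and normalize, whereas the optimal rule couples all eigenvalues through Equation~\eqref{eq:Z}.
The loss $-\log(y^\intercal My)$ studied in online quantum state learning \citep[e.g.,][]{li2026} is a different one, which does not elicit $\E[YY^\intercal]$.

\section{Eigenvalues as Latent Counts}\label{sec:latent}

We start with a precise version of the idea that eigenvalues count latent outcomes.

\begin{tcolorbox}
\textbf{Embeddings and latent labels.}
Let $S=\sum_i\sigma_iu_iu_i^\intercal$ be a spectral decomposition of the past data, and let $y$ be a new unit vector.
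The \emph{matrix update} replaces $\sigma$ by $\lambda(S+yy^\intercal)$.
The \emph{latent update} draws a label $i$ with probability $(u_i^\intercal y)^2$ and replaces $\sigma$ by $\sigma+e_i$.
\end{tcolorbox}

The matrix update can move all $d$ eigenvalues.
Nevertheless, whether it is dominated by the latent update can be decided by moving two at a time.

\begin{definition}[Pair Convexity]
Let $d\ge2$. A symmetric function $V\colon\R_+^d\to\R$ is \textbf{pair convex} if, for all $s\ge0$ and $\tau\in\R_+^{d-2}$, the map
\begin{equation}
u\longmapsto V\Big(\frac{s+\sqrt u}{2},\frac{s-\sqrt u}{2},\tau\Big)
\end{equation}
is convex on $[0,s^2]$.
\end{definition}

Equivalently, $V$ is convex in the product of two coordinates when their sum and all other coordinates are fixed.

\begin{theorem}[Latent Label Inequality]\label{th:latent}
A symmetric function $V\colon\R_+^d\to\R$ is pair convex if and only if
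\begin{equation}\label{eq:latent}
\underbrace{V\big(\lambda(S+c\,yy^\intercal)\big)}_{\text{Matrix Update}}\ \le\ \underbrace{\sum_{i=1}^d(u_i^\intercal y)^2\,V(\sigma+c\,e_i)}_{\text{Latent Update}}
\end{equation}
for every spectral decomposition $S=\sum_i\sigma_iu_iu_i^\intercal\in\Hd$, every unit vector $y$ and every $c>0$.
\end{theorem}

All proofs are given in Appendix~\ref{app:proofs}.
This one starts from the fact that the characteristic polynomial is affine in a rank-one update, which also underlies the work of \citet{marcus2015}.
We connect the matrix update to the latent updates by line segments of polynomials along which only two roots move.

As an example, let $V(\sigma)=\sum_i\phi(\sigma_i)$, with $\phi$ continuous on $\R_+$ and smooth on $(0,\infty)$.
For $g(x)=\phi(m+x)+\phi(m-x)$, pair convexity means $xg''-g'\ge0$ for $0<x<m$.
This expression vanishes at $0$ and has derivative $x[\phi'''(m+x)-\phi'''(m-x)]$.
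Hence $V$ is pair convex exactly when $\phi''''\ge0$, a condition that also appears in the comparison of classical and free convolution by \citet{heinavaara2026}.
In particular, $\log Z_0$ is pair convex.
The maximum eigenvalue is not.

For $r\ge1$, the function $\log Z_r$ is no longer a sum over coordinates.
We treat it with an exact form of Stirling's formula.

\begin{lemma}[Stirling Kernel]\label{lem:kernel}
There are a function $k\colon(0,\infty)\to(0,\infty)$ with $k(\xi)=O(1+\sqrt\xi)$ and a finite nonnegative measure $m$ on $\R_+$ such that, for all $x,\xi>0$,
\begin{align}
x^xe^{-x}&=\int_0^\infty\xi^{x-1}e^{-\xi}\,k(\xi)\,d\xi,\label{eq:mellin}\\
\log k(\xi)&=\log k(1)+\int_{\R_+}\log\frac{\xi+a}{1+a}\,dm(a).\label{eq:product}
\end{align}
\end{lemma}

Equation~\eqref{eq:mellin} is classical: it is the Laplace transform of a totally skewed $1$-stable law \citep{zolotarev1986}.
The essential point for us is that $m$ in Equation~\eqref{eq:product} is nonnegative.
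This implies that, for two classes, $Z_r$ is the Laplace transform of a density in the log-odds that is log-convex in the \emph{squared} log-odds.
The next lemma carries that property through the transform.

\begin{lemma}[Gaussian Comparison]\label{lem:gauss}
Let $f\colon(0,\infty)\to(0,\infty)$ be log-convex, and suppose that $L(x)\coloneqq\int_\R e^{xv}f(v^2)\,dv$ is finite for $|x|<s$.
Then $u\mapsto\log L(\sqrt u)$ is convex on $(0,s^2)$.
\end{lemma}

Its proof is a sign-change argument of the kind used in total positivity \citep{karlin1968}.
The two lemmas settle the case $d=2$.
Since sums of log-convex functions are log-convex, all dimensions follow.

\begin{theorem}[Pair Convexity of the Value Function]\label{th:pair}
For all $d\ge2$ and $r\ge0$, the function $\log Z_r$ is pair convex.
\end{theorem}

\section{Optimal Prediction and Recalibration}\label{sec:optimal}

Algorithm~\ref{alg:main} applies Shtarkov's rule to the eigenvalues of the past data.
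We allow an arbitrary starting matrix $P$, which is needed in Section~\ref{sec:tests}.

\begin{algorithm}[ht]
\KwIn{Horizon $n$ and starting matrix $P\in\Hd$ (by default $P=0$).}
\For{$t=1,\dots,n$}{
Compute a spectral decomposition $P+S_{t-1}=\sum_{i=1}^d\sigma_iu_iu_i^\intercal$\;
Set $\omega_i\gets Z_{n-t}(\sigma+e_i)/Z_{n-t+1}(\sigma)$ for $i=1,\dots,d$\;
Predict $M_t\gets\sum_i\omega_iu_iu_i^\intercal$ and observe $y_t$\;
}
\caption{Minimax prediction of density matrices.}\label{alg:main}
\end{algorithm}

By Equation~\eqref{eq:rec}, each $M_t$ is a positive definite density matrix.
The number $Z_r(\sigma)/r!$ is the coefficient of $x^r$ in $\prod_i\sum_{c\le r}(\sigma_i+c)^{\sigma_i+c}x^c/c!$.
Using prefix and suffix products, a round therefore takes one eigendecomposition and $O(dn^2)$ further operations.

We can now state our main result.

\begin{theorem}[Exact Minimax Regret]\label{th:main}
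Let $d,n\ge1$ and $P\in\Hd$. For all unit vectors $y_1,\dots,y_n$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^n\ell(M_t,y_t)+\tr\big[(P+S_n)\log(P+S_n)\big]\le\log Z_n(\lambda(P)).
\end{equation}
Against every forecaster, some sequence of eigenvectors of $P$ satisfies the reverse inequality.
In particular, taking $P=0$,
\begin{equation}
\underbrace{\inf_{\text{forecaster}}\ \sup_{y_1,\dots,y_n}\Reg_n}_{\text{Density Matrices}}=\underbrace{\log C_{n,d}}_{\text{Classification}} .
\end{equation}
\end{theorem}

No relation between $n$ and $d$ is assumed.
The theorem thus covers $n\ll d$, which is common for semantic embeddings.
It also holds for complex vectors, and when each outcome is itself a density matrix, such as an average over several reference answers (Appendix~\ref{app:main}).

\paragraph{Recalibration.}
Suppose that a model has made predictions $F_1,\dots,F_n\in\Dd$, and that the target answers then arrive one at a time.
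Partition the indices into $B$ nonempty bins in advance, for example by clustering the predictions as \citet{gruber2026} do.
Let bin $b$ have size $n_b$, and let $\hat\rho_b$ be the average of $y_ty_t^\intercal$ over it.
Define the empirical risk, assumed finite, and the binned calibration error by
\begin{equation}\label{eq:cal}
\widehat{\mathcal R}\coloneqq\frac1n\sum_{t=1}^n\ell(F_t,y_t),\qquad
\Cal\coloneqq\widehat{\mathcal R}-\sum_{b=1}^B\frac{n_b}{n}H(\hat\rho_b).
\end{equation}
Thus $\Cal$ is the risk saved by using the best matrix in hindsight on each bin.
If the predictions equal $F^{(b)}$ throughout bin $b$, it is the plug-in calibration error $\sum_b\frac{n_b}{n}D(\hat\rho_b,F^{(b)})$.
Realizing this saving without hindsight is called calibeating \citep{foster2023}.

\begin{corollary}[Optimal Recalibration]\label{cor:recal}
Run Algorithm~\ref{alg:main} separately on each bin, with horizon $n_b$ and $P=0$. Then, for every sequence of answers,
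\begin{equation}\label{eq:recal}
\underbrace{\frac1n\sum_{t=1}^n\ell(M_t,y_t)}_{\text{New Risk}}\ \le\ \underbrace{\widehat{\mathcal R}}_{\text{Old Risk}}-\underbrace{\Cal}_{\text{Calibration}}+\frac1n\sum_{b=1}^B\log C_{n_b,d}.
\end{equation}
No forecaster can guarantee a smaller last term, even if all answers are class labels.
\end{corollary}

The benchmark here corrects eigenvectors as well as eigenvalues.
Competing with it costs exactly as much as recalibrating a classifier.

\paragraph{Eigenvectors are not free for every rule.}
The last-step minimax rule treats every round as the final one: it uses $\omega_i=Z_0(\sigma+e_i)/Z_1(\sigma)$ in Algorithm~\ref{alg:main}, with $P=0$.
\citet{koolen2011} raise the same question for this rule, and the answer is different.

\begin{proposition}[Last-Step Minimax]\label{prop:lsm}
For $d=2$ and $n=4$, the worst-case regret of the last-step minimax rule over unit vectors is strictly larger than its worst-case regret over class labels.
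\end{proposition}

\section{Finite-Sample Tests for Matrix Calibration}\label{sec:tests}

A calibrated predictor typically has a positive plug-in calibration error.
To interpret an observed value, we need to know how large it can be by chance.

In classification, this is a question about the relative entropy between empirical and true class frequencies, for which finite-sample bounds are available \citep{agrawal2020,mardia2020}.
The method of types behind the basic bound enumerates the possible count vectors, and so does not apply to a continuum of empirical density matrices.
For kernel embeddings, \citet{bach2023} bounds the expected error of the plug-in entropy under a condition on the distribution.
We obtain exponential bounds without such a condition, by combining Theorem~\ref{th:main} with the following consequence of the joint convexity of $D$ \citep{lindblad1974}.

\begin{lemma}\label{lem:evalue}
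If a random unit vector $Y$ has density matrix $\rho$, and $M\in\Dd$ is positive definite, then $\E\exp\big(\ell(\rho,Y)-\ell(M,Y)\big)\le1$.
\end{lemma}

Score differences therefore act like log-likelihood ratios, although $\rho$ does not determine the distribution of $Y$.

\begin{theorem}[Sharp Moment Inequality]\label{th:moment}
Let $Y_1,\dots,Y_n$ be independent random unit vectors with a common density matrix $\rho$, and let $\hat\rho\coloneqq\frac1n\sum_tY_tY_t^\intercal$.
Let $N$ be multinomial with $n$ trials and probabilities $\lambda=\lambda(\rho)$.
For every $a\ge0$,
\begin{equation}\label{eq:moment}
\underbrace{\E\exp\Big((n+a)\,D\Big(\frac{n\hat\rho+a\rho}{n+a},\rho\Big)\Big)}_{\text{Embeddings}}
\le
\underbrace{\E\exp\Big((n+a)\operatorname{KL}\Big(\frac{N+a\lambda}{n+a},\lambda\Big)\Big)}_{\text{Latent Labels}},
\end{equation}
where $\operatorname{KL}$ is the Kullback--Leibler divergence.
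Equality holds if the $Y_t$ take values in a fixed orthonormal eigenbasis of $\rho$.
In particular,
\begin{equation}\label{eq:two}
\E\,e^{nD(\hat\rho,\rho)}\le C_{n,d}
\qquad\text{and}\qquad
\E\,e^{(1-\log2)\,nD(\hat\rho,\rho)}\le e^{d/2}.
\end{equation}
\end{theorem}

Neither bound in Equation~\eqref{eq:two} depends on the smallest eigenvalue of $\rho$.

\begin{corollary}[Calibration Tests]\label{cor:test}
Let $(X_t,Y_t)_{t\le n}$ be i.i.d., let $F$ be matrix calibrated, put $F_t=F(X_t)$, and let $0<\alpha<1$.
For any bins determined by $F_1,\dots,F_n$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:test1}
\Cal\le\frac1n\Big(\sum_{b=1}^B\log C_{n_b,d}+\log\frac1\alpha\Big).
\end{equation}
If $F$ takes at most $B$ values and the bins are its level sets, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:test2}
\Cal\le\frac{2Bd+4\log(1/\alpha)}{n}.
\end{equation}
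\end{corollary}

Each bound gives a test of matrix calibration at level $\alpha$.
The second is optimal up to constant factors.
Indeed, for a calibrated classifier with $B$ values and positive class probabilities, $2n\Cal$ converges to a chi-squared law with $B(d-1)$ degrees of freedom.

\section{Conclusion}

We proved that sequential prediction of density matrices under the matrix log score has exactly the minimax regret of classification, in every dimension and at every horizon.
The proof reduces the matrix problem to a convexity property of two eigenvalues, and verifies that property through an exact form of Stirling's formula.
The result determines the cost of recalibration over fixed bins and yields sharp moment bounds for the empirical calibration error.
It gives a finite-sample justification for treating eigenvalues as probabilities of latent outcomes.

Our exact statements concern the log score with a known horizon and known bin sizes.
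We leave open whether exact equality also holds when bins are chosen adaptively by an adversary, or for the minimax risk of a single prediction from i.i.d.\ data.

\appendix

\section{DEFERRED PROOFS}\label{app:proofs}

We prove the statements in the order in which they appear.

\subsection{Proof of Theorem~\ref{th:latent}}

\begin{proof}
Assume first that $V$ is pair convex, and fix $S$ and $c$.
With $w_i=(u_i^\intercal y)^2$, the matrix determinant lemma gives
\begin{equation}
\det(xI-S-c\,yy^\intercal)=\prod_j(x-\sigma_j)-c\sum_iw_i\prod_{j\ne i}(x-\sigma_j)\eqqcolon p_w(x).
\end{equation}
Every probability vector $w$ arises from some unit vector, so $p_w$ has nonnegative real roots.
Let $v(w)$ be the value of $V$ at these roots.
Since $v(e_i)=V(\sigma+ce_i)$, we must show that
\begin{equation}\label{eq:vertex}
v(w)\le\sum_iw_i\,v(e_i).
\end{equation}
We use induction on the size of the support $J$ of $w$.
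The case $|J|=1$ is an identity.
If $\sigma_i=\sigma_j$ for two distinct $i,j\in J$, then $p_{e_i}=p_{e_j}$.
Moving the weight of $j$ to $i$ changes neither side of Equation~\eqref{eq:vertex} and reduces the support.

Now let $|J|\ge2$, with the $\sigma_i$, $i\in J$, distinct.
The monic polynomials $b_i(x)=\prod_{j\in J\setminus\{i\}}(x-\sigma_j)$, $i\in J$, form a basis of the polynomials of degree less than $|J|$.
We have
\[
p_w(x)=q_w(x)\prod_{j\notin J}(x-\sigma_j),\qquad q_w(x)\coloneqq\prod_{j\in J}(x-\sigma_j)-c\sum_{i\in J}w_ib_i(x).
\]
Split off two roots, writing $q_w(x)=(x-\alpha)(x-\beta)g(x)$, and expand $g=-c\sum_{i\in J}\zeta_ib_i$.
Put $\zeta_i=0$ outside $J$.
Then $\zeta\ne0$, and $\sum_i\zeta_i=0$ because $\deg g=|J|-2$.
For real $t$,
\begin{equation}\label{eq:line}
q_{w+t\zeta}(x)=\big(x^2-(\alpha+\beta)x+\alpha\beta+t\big)\,g(x).
\end{equation}
The vector $w+t\zeta$ is a probability vector exactly on an interval $[t_-,t_+]$ with $t_-<0<t_+$.
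At both endpoints its support is smaller than $J$.
On this interval all roots are real and nonnegative.
By Equation~\eqref{eq:line}, only two of them move, their sum is fixed, and their product is affine in $t$.
Hence $t\mapsto v(w+t\zeta)$ is convex.
Equation~\eqref{eq:vertex} holds at both endpoints by induction, and its right side is affine in $w$, so it holds at $t=0$.

Conversely, assume Equation~\eqref{eq:latent}.
Fix $s$, $\tau$ and $0\le x_1<x_2\le s$.
Take
\[
c=\frac{x_2-x_1}{2},\qquad\sigma=\Big(\frac{s+x_1}{2},\frac{s-x_2}{2},\tau\Big),\qquad y=\sqrt w\,u_1+\sqrt{1-w}\,u_2,\quad 0\le w\le1.
\]
The two updated eigenvalues have sum $s$, and their product is affine in $w$.
Their squared difference is therefore also affine in $w$.
It equals $x_2^2$ at $w=1$ and $x_1^2$ at $w=0$.
So Equation~\eqref{eq:latent} is the convexity inequality between $x_1^2$ and $x_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}

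We use the following standard properties of the branches $W_0$ and $W_{-1}$ of the Lambert function, which solve $We^W=z$ \citep{corless1996}.
We consider them on $\im z\ge0$, with real arguments approached from above.
\begin{itemize}
\item Both are holomorphic for $\im z>0$ and continuous for $\im z\ge0$, except that $|W_{-1}(z)|\to\infty$ as $z\to0$. They satisfy $zW'=W/(1+W)$.
\item They equal $-1$ only at $z=-1/e$, near which $|1+W|\sim\sqrt{2|1+ez|}$.
\item As $|z|\to\infty$, $W_j(z)=\log z+2\pi ij-\log(\log z+2\pi ij)+o(1)$.
\item For $z<-1/e$, $W_0(z)=\overline{W_{-1}(z)}=-\varphi\cot\varphi+i\varphi$, where $\varphi$ increases from $0$ to $\pi$ as $z$ decreases to $-\infty$.
\item For $-1/e<z<0$, both are real and $W_{-1}(z)<-1<W_0(z)$.
\item For $z>0$, $W_0(z)>0$ and $-2\pi<\im W_{-1}(z)<-\pi$.
\end{itemize}

\begin{proof}
For $\delta\ne0$ with $\im\delta\le0$, put
\begin{equation}
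z=-\frac{1+\delta}{e},\qquad p=1+W_0(z),\qquad q=1+W_{-1}(z),\qquad\nu(\delta)\coloneqq\frac{i}{2\pi}\Big(\frac1p-\frac1q\Big),
\end{equation}
with $1/q=0$ at $\delta=-1$.
The function $\nu$ is continuous on this set and holomorphic in its interior.
It is $O(|\delta|^{-1/2})$ at zero and tends to zero at infinity.
Derivatives in $z$ satisfy $zp'=1-1/p$ and $zq'=1-1/q$.
For $\xi\ne0$ with $\im\xi\ge0$, define
\begin{equation}\label{eq:k}
k(\xi)\coloneqq\int_0^\infty\nu(s/\xi)\,e^{-s}\,ds .
\end{equation}
By dominated convergence, $k$ is continuous, holomorphic in the interior, and $O(1+|\xi|^{1/2})$.

\medskip\noindent\textbf{Step 1: Equation~\eqref{eq:mellin}.}
For $\delta>0$ we have $q=\bar p$ and $\im p=\varphi$, so
\begin{equation}\label{eq:nupos}
\nu(\delta)=\frac{\im p}{\pi|p|^2}>0,\qquad(1+\delta)\frac{d\varphi}{d\delta}=\im(zp')=\pi\nu(\delta).
\end{equation}
In particular, $k$ is positive on $(0,\infty)$.
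The curve $\tau=\varphi\cot\varphi+i\varphi$, $|\varphi|<\pi$, is a Hankel contour.
On it, $\arg\tau=\varphi$ and $\tau-\log\tau=1-\log(1+\delta)$, where $\delta$ corresponds to $|\varphi|$.
Hankel's formula for $1/\Gamma(x+1)$, with integration variable $x\tau$, gives
\[
\frac{x^xe^{-x}}{\Gamma(x+1)}=\frac1{2\pi i}\int e^{x(\tau-\log\tau-1)}\frac{d\tau}{\tau}
=\frac1\pi\int_0^\pi(1+\delta)^{-x}\,d\varphi=\int_0^\infty\frac{\nu(\delta)}{(1+\delta)^{x+1}}\,d\delta .
\]
In the second equality, the real part of $d\tau/\tau$ cancels by symmetry.
Now substitute $\Gamma(x+1)(1+\delta)^{-x-1}=\int_0^\infty\xi^xe^{-(1+\delta)\xi}d\xi$.
Since $k(\xi)=\xi\int_0^\infty e^{-\delta\xi}\nu(\delta)\,d\delta$ for $\xi>0$, Tonelli's theorem gives Equation~\eqref{eq:mellin}.

\medskip\noindent\textbf{Step 2: $\theta(s)\coloneqq\arg\nu(-s)$ is nonincreasing for $s>0$, with values in $[0,\pi/2]$.}
For $0<s\le1$ we have $p>0$ and $1/q\le0$, so $\theta(s)=\pi/2$.

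For $s>1$ we have $z=(s-1)/e>0$, $p>1$, and $q=a-ib$ with $a\in\R$ and $\pi<b<2\pi$.
Thus $\re\nu=b/(2\pi|q|^2)>0$.
From $\nu=\frac{i}{2\pi}\frac{q-p}{pq}$ and $z(q-p)'=\frac{q-p}{pq}$, we get
\begin{equation}
z\frac{d\theta}{dz}=\im\Big(\frac1{pq}-\frac1p+\frac1{p^2}-\frac1q+\frac1{q^2}\Big)=\frac{b}{|q|^2}\Big(\frac1p-1+\frac{2a}{a^2+b^2}\Big).
\end{equation}
This is negative if $a\le0$.
If $a>0$, then $z=|W_{-1}(z)|e^{a-1}>\pi/e>1$.
Since $\frac12e^{1/2}<1$, it follows that $W_0(z)>\frac12$, and hence
\[
1-\frac1p>\frac13>\frac1b\ge\frac{2a}{a^2+b^2}.
\]
So the derivative is negative in this case too.
Finally, as $z\to\infty$ we have $q-p\to-2\pi i$ and $\arg q\to0$, so $\theta\to0$.
Together with continuity at $s=1$, this proves the claim.

\medskip\noindent\textbf{Step 3: $\arg k$ is bounded, and monotone on the negative axis.}
By Equation~\eqref{eq:nupos} and Step~2, the harmonic functions $\re\nu$ and $\im\nu$ are nonnegative on $\R\setminus\{0\}$.
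Add $\varepsilon\re\,(i\delta)^{-3/4}$ to either of them.
This term is at least $\varepsilon\cos(3\pi/8)|\delta|^{-3/4}$ on the lower half-plane, so it dominates $\nu$ near zero.
Applying the minimum principle and letting $\varepsilon\downarrow0$ shows that $\re\nu,\im\nu\ge0$ throughout.
Their sum is positive on $\R\setminus\{0\}$, hence also in the interior.
By Equation~\eqref{eq:k}, $k$ has no zeros and $0\le\arg k\le\pi/2$.

For $a>0$, write $k(-a)=aJ(a)$ with $J(a)=\int_0^\infty\nu(-s)e^{-as}ds$.
Symmetrizing the double integral gives
\[
\im\big(J'(a)\overline{J(a)}\big)=-\frac12\int_0^\infty\!\!\int_0^\infty(s-t)\sin\big(\theta(s)-\theta(t)\big)\,|\nu(-s)\nu(-t)|\,e^{-a(s+t)}\,ds\,dt .
\]
By Step~2 this is nonnegative.
Therefore $\eta(a)\coloneqq\frac1\pi\arg k(-a)$ is continuous and nondecreasing, with values in $[0,\frac12]$.
So there is a nonnegative measure $m$ on $\R_+$, of mass at most $\frac12$, with $\eta(a)=m([0,a])$ for all $a>0$.

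\medskip\noindent\textbf{Step 4: Equation~\eqref{eq:product}.}
The bounded harmonic function $\arg k$ is the Poisson integral of its boundary values, which vanish on the positive axis.
For $\im\xi>0$, this means
\[
\arg k(\xi)=\int_0^\infty\eta(a)\frac{\im\xi}{|\xi+a|^2}\,da=\im\int_0^\infty\eta(a)\Big(\frac1{1+a}-\frac1{\xi+a}\Big)da .
\]
Hence $\log k(\xi)$ differs from the last integral by a real constant.
By continuity the same holds for $\xi>0$, and setting $\xi=1$ identifies the constant as $\log k(1)$.
Inserting $\eta(a)=m([0,a])$ and exchanging the integrals yields Equation~\eqref{eq:product}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
The function $L(x)=\int\cosh(xv)f(v^2)\,dv$ is smooth on $(-s,s)$.
The claim is equivalent to
\begin{equation}\label{eq:goal}
(\log L)''(x)\ge(\log L)'(x)/x\qquad\text{for }0<x<s.
\end{equation}
Fix such an $x$.
For $g(b)=ce^{-\gamma b}$ with $c,\gamma>0$, the corresponding transform is $G(x)=c\sqrt{\pi/\gamma}\,e^{x^2/(4\gamma)}$, which satisfies Equation~\eqref{eq:goal} with equality.
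Since $L'(x)>0$, we can choose $c$ and $\gamma$ such that $G(x)=L(x)$ and $G'(x)=L'(x)$.
It remains to show $L''(x)\ge G''(x)$.

Write $\langle\chi\rangle\coloneqq\int\chi(v^2)\,(f-g)(v^2)\cosh(xv)\,dv$, and let
\[
\psi(b)\coloneqq\sqrt b\,\tanh(x\sqrt b)=\sum_{j\ge1}\frac{2xb}{x^2b+\pi^2(j-\frac12)^2}.
\]
The function $\psi$ is strictly increasing and concave on $\R_+$.
Our choice of $g$ gives $\langle1\rangle=\langle\psi\rangle=0$, and $L''(x)-G''(x)=\langle\mathrm{id}\rangle$.

Since $\log f-\log g$ is convex, the set $\{f<g\}$ is either empty or an interval $(b_1,b_2)$ with $0\le b_1<b_2\le\infty$.
If it is empty, then $\langle\mathrm{id}\rangle\ge0$.
The case $b_2=\infty$ is impossible, since it would give $\langle\psi-\psi(b_1)\rangle<0$.
Otherwise, choose $A\in\R$ and $B>0$ such that $\chi(b)=b-A-B\psi(b)$ vanishes at $b_1$ and $b_2$.
As $\chi$ is convex, it is nonpositive on $[b_1,b_2]$ and nonnegative elsewhere.
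Thus $\chi\cdot(f-g)\ge0$, and $\langle\mathrm{id}\rangle=\langle\chi\rangle\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pair}}

We use that log-convexity is preserved by products and positive powers.
By H\"older's inequality, it is also preserved by sums and integrals with nonnegative weights.

\begin{proof}
First let $d=2$.
Fix $s=\sigma_1+\sigma_2>0$, and let $x=\sigma_1-\sigma_2\in(-s,s)$.
Equation~\eqref{eq:mellin} and the binomial theorem give
\[
Z_r(\sigma)=e^{s+r}\int_0^\infty\!\!\int_0^\infty\xi_1^{\sigma_1}\xi_2^{\sigma_2}(\xi_1+\xi_2)^re^{-\xi_1-\xi_2}\,k(\xi_1)k(\xi_2)\,\frac{d\xi_1\,d\xi_2}{\xi_1\xi_2}.
\]
Substitute $\xi_1=Re^{v}/(2\cosh v)$ and $\xi_2=Re^{-v}/(2\cosh v)$.
Then $\xi_1+\xi_2=R$ and $d\xi_1d\xi_2/(\xi_1\xi_2)=2\,dv\,dR/R$.
We obtain $Z_r(\sigma)=\int_\R e^{xv}f(v^2)\,dv$, where
\begin{equation}\label{eq:f}
f(v^2)=\frac{2e^{s+r}}{(2\cosh v)^{s}}\int_0^\infty R^{s+r-1}e^{-R}\,k(\xi_1)k(\xi_2)\,dR .
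\end{equation}
The right side is even in $v$, positive, finite by the growth bound on $k$, and independent of $x$.

The product formula
\[
\frac1{\cosh v}=\prod_{j\ge1}\Big(1+\frac{v^2}{\pi^2(j-\frac12)^2}\Big)^{-1}
\]
shows that $1/\cosh v$ is log-convex in $v^2$.
For fixed $R>0$ and $a\ge0$, the same then holds for
\[
(\xi_1+a)(\xi_2+a)=a(a+R)+\frac{R^2}{4\cosh^2v}.
\]
By Equation~\eqref{eq:product},
\[
\log\big(k(\xi_1)k(\xi_2)\big)=2\log k(1)+\int_{\R_+}\log\frac{(\xi_1+a)(\xi_2+a)}{(1+a)^2}\,dm(a),
\]
which is convex in $v^2$ because $m$ is nonnegative.
Equation~\eqref{eq:f} now shows that $f$ is log-convex.
By Lemma~\ref{lem:gauss}, $\log Z_r$ is convex in $x^2$ on $(0,s^2)$.
By continuity of Equation~\eqref{eq:Z}, it is convex on $[0,s^2]$.

For $d\ge3$, group the terms of Equation~\eqref{eq:Z} by $j=c_1+c_2$:
\[
Z_r(\sigma)=\sum_{j=0}^r\binom rj\,Z_j(\sigma_1,\sigma_2)\,Z_{r-j}(\sigma_3,\dots,\sigma_d).
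\]
With $\sigma_1+\sigma_2$ and $\sigma_3,\dots,\sigma_d$ fixed, this is a positive combination of log-convex functions of $(\sigma_1-\sigma_2)^2$.
It is therefore log-convex.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:recal}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $d=1$, all scores vanish and Equation~\eqref{eq:main} is an identity.
Let $d\ge2$, and put $\Phi_t\coloneqq\log Z_{n-t}(\lambda(P+S_t))$.
In round $t$, let $\sigma$, $u_i$ and $\omega_i$ be as in Algorithm~\ref{alg:main}, and let $w_i=(u_i^\intercal y_t)^2$.
Then
\begin{equation}\label{eq:step}
\ell(M_t,y_t)=-\sum_iw_i\log\omega_i=\Phi_{t-1}-\sum_iw_i\log Z_{n-t}(\sigma+e_i)\le\Phi_{t-1}-\Phi_t,
\end{equation}
where the inequality is Theorem~\ref{th:latent} applied to the pair convex function of Theorem~\ref{th:pair}.
Sum over $t$.
Since $\Phi_0=\log Z_n(\lambda(P))$ and $\Phi_n=\tr[(P+S_n)\log(P+S_n)]$, this gives Equation~\eqref{eq:main}.

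For the converse, fix an orthonormal eigenbasis $u_1,\dots,u_d$ of $P$ and choose all outcomes from it.
Then $P+S_{t-1}$ is diagonal in this basis.
Let $\sigma$ be its diagonal, and define $\omega_i$ as before.
For an arbitrary prediction $M_t$, concavity of the logarithm gives $e^{-\ell(M_t,u_i)}\le u_i^\intercal M_tu_i$.
Hence
\[
\sum_ie^{-\ell(M_t,u_i)}\le1=\sum_i\omega_i ,
\]
and some $i$ satisfies $\ell(M_t,u_i)\ge-\log\omega_i$.
Choosing $y_t=u_i$ gives $\ell(M_t,y_t)\ge\Phi_{t-1}-\Phi_t$.
Summing proves the reverse inequality.
For $P=0$, subtract $n\log n$ and use Equations~\eqref{eq:regret} and~\eqref{eq:Z}.
\end{proof}

For complex vectors, the proofs are unchanged with $w_i=|u_i^*y|^2$.
Now suppose that $y_ty_t^\intercal$ is replaced by an arbitrary $A_t\in\Dd$, with score $-\tr[A_t\log M_t]$.
The function $\log Z_r$ is symmetric, and it is convex because every term of Equation~\eqref{eq:Z} is log-convex.
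A symmetric convex function of the eigenvalues is a convex function of the matrix \citep{davis1957}.
Thus $-\tr[A_t\log M_t]+\Phi_t$ is convex in $A_t$.
Every $A_t$ is a mixture of matrices $yy^\intercal$, so Equation~\eqref{eq:step} bounds this expression by $\Phi_{t-1}$, and the theorem follows as before.

\begin{proof}[Proof of Corollary~\ref{cor:recal}]
By Theorem~\ref{th:main}, the total score on bin $b$ is at most $n_bH(\hat\rho_b)+\log C_{n_b,d}$.
Summing over $b$ and using Equation~\eqref{eq:cal} gives Equation~\eqref{eq:recal}.
The adversary in the preceding proof responds to an arbitrary prediction, however it was computed.
Run one copy of it on each bin, with the standard basis.
This gives the reverse inequality against any forecaster.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lsm}}

\begin{proof}
Let $h(x)\coloneqq(x+1)^{x+1}/x^x$, so that $Z_1(\sigma)/Z_0(\sigma)=\sum_ih(\sigma_i)$.
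With $\sigma$ and $w$ as in Equation~\eqref{eq:step}, put
\[
\Delta_t\coloneqq\sum_iw_i\log Z_0(\sigma+e_i)-\log Z_0(\lambda(S_t)).
\]
This vanishes whenever $y_t$ is an eigenvector of $S_{t-1}$.
Telescoping $\log Z_0(\lambda(S_t))$ in Equation~\eqref{eq:regret} shows that the last-step minimax rule has regret
\begin{equation}\label{eq:lsm}
\Reg_4=\sum_{t=1}^4\Big[\log\sum_{i=1}^2h\big(\lambda_i(S_{t-1})\big)-\Delta_t\Big]-4\log4 .
\end{equation}
The values of $h$ at $0,1,2,3$ are $1,4,\frac{27}4,\frac{256}{27}$.
Since $2h(1)>h(2)+h(0)$ and $h(2)+h(1)>h(3)+h(0)$, alternating labels maximize Equation~\eqref{eq:lsm} among all label sequences.
Their regret is $R^*=\log(2\cdot5\cdot8\cdot\frac{43}4/256)$.

Now take $y_1=e_1$ and $y_2=(\varepsilon,\sqrt{1-\varepsilon^2})^\intercal$, so that $S_2$ has eigenvalues $1\pm\varepsilon$.
Let $y_3$ be a unit eigenvector of $S_2$ for $1-\varepsilon$, so that $S_3$ has eigenvalues $1+\varepsilon$ and $2-\varepsilon$.
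Let $y_4$ be a unit eigenvector of $S_3$.
Then $\Delta_1=\Delta_3=\Delta_4=0$, and
\[
\Delta_2=2\varepsilon^2\log2-(1+\varepsilon)\log(1+\varepsilon)-(1-\varepsilon)\log(1-\varepsilon)=O(\varepsilon^2).
\]
Also $h(1+\varepsilon)+h(1-\varepsilon)=8+O(\varepsilon^2)$.
Therefore
\[
\Reg_4=R^*+\frac4{43}\big(h'(1)-h'(2)\big)\,\varepsilon+O(\varepsilon^2).
\]
From $h'(x)=h(x)\log(1+1/x)$ we get $h'(1)=4\log2>2.77$ and $h'(2)=\frac{27}4\log\frac32<2.74$.
So $\Reg_4>R^*$ for all sufficiently small $\varepsilon>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:evalue}}

\begin{proof}
Almost surely $Y$ lies in the range of $\rho$, so $U\coloneqq\ell(\rho,Y)-\ell(M,Y)$ is bounded.
Put $Q\coloneqq e^U/\E e^U$ and $\rho'\coloneqq\E[Q\,YY^\intercal]\in\Dd$.
The function $D$ is jointly convex on pairs of positive semi-definite matrices \citep{lindblad1974}.
By Jensen's inequality,
\[
D(\rho',\rho)\le\E\big[D(Q\,YY^\intercal,YY^\intercal)\big]=\E[Q\log Q].
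\]
Consequently,
\[
\log\E e^U=\E[QU]-\E[Q\log Q]\le\tr[\rho'(\log M-\log\rho)]-D(\rho',\rho)=-D(\rho',M)\le0.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{th:moment} and Corollary~\ref{cor:test}}

\begin{proof}[Proof of Theorem~\ref{th:moment}]
The samples lie in the range of $\rho$, and the bounds in Equation~\eqref{eq:two} increase with $d$.
We may therefore restrict to this range and assume that $\rho$ is positive definite.

\medskip\noindent\textbf{Step 1: Equation~\eqref{eq:moment}.}
Run Algorithm~\ref{alg:main} with $P=a\rho$.
By the definition of $D$ and Equation~\eqref{eq:main},
\begin{align*}
(n+a)\,D\Big(\frac{P+S_n}{n+a},\rho\Big)
&=\tr[(P+S_n)\log(P+S_n)]-(n+a)\log(n+a)+aH(\rho)+\sum_t\ell(\rho,Y_t)\\
&\le\log K_a+\sum_{t=1}^n\big(\ell(\rho,Y_t)-\ell(M_t,Y_t)\big),
\end{align*}
where
\[
K_a\coloneqq\frac{Z_n(a\lambda)}{(n+a)^{n+a}\prod_i\lambda_i^{a\lambda_i}}.
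\]
Each $M_t$ depends only on $Y_1,\dots,Y_{t-1}$.
Applying Lemma~\ref{lem:evalue} conditionally, for $t=n,\dots,1$, bounds the left side of Equation~\eqref{eq:moment} by $K_a$.
Its right side is
\[
\sum_{c_1+\dots+c_d=n}\binom nc\prod_i\lambda_i^{c_i}\Big(\frac{c_i+a\lambda_i}{(n+a)\lambda_i}\Big)^{c_i+a\lambda_i}=K_a .
\]
If the $Y_t$ take values in a fixed eigenbasis, then $n\hat\rho$ is diagonal with multinomial entries, and the two sides coincide.
Since $K_0=C_{n,d}$, the first bound in Equation~\eqref{eq:two} follows.

\medskip\noindent\textbf{Step 2: $K_n\le e^{d/2}$.}
By concavity of the logarithm,
\[
\frac{(x+1)^{x+1}}{x^x}=\exp\Big(1+\int_x^{x+1}\log v\,dv\Big)\le e\Big(x+\frac12\Big).
\]
Induction on $r$ in Equation~\eqref{eq:rec} then gives $Z_r(\sigma)\le Z_0(\sigma)\prod_{j=0}^{r-1}e\,(\sum_i\sigma_i+j+\frac d2)$.
Moreover, $Z_0(n\lambda)=n^n\prod_i\lambda_i^{n\lambda_i}$ and
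\[
\frac{(2n)^{2n}}{(en)^n}=\exp\int_n^{2n}\log v\,dv\ge\prod_{j=0}^{n-1}(n+j).
\]
Therefore $K_n\le\prod_{j=0}^{n-1}\big(1+\frac{d}{2(n+j)}\big)\le e^{d/2}$.

\medskip\noindent\textbf{Step 3: the second bound in Equation~\eqref{eq:two}.}
Put $E=\hat\rho-\rho$ and $f(s)=D(\rho+sE,\rho)$ for $s\in[0,1]$.
By Steps~1 and~2, it suffices to show $2f(\frac12)\ge(1-\log2)f(1)$.
We have $f(0)=f'(0)=0$.
For $s<1$, the integral formula for the derivative of the matrix logarithm gives $f''(s)=g(\rho+sE)$, where
\[
g(A)\coloneqq\int_0^\infty\tr\big[E(A+xI)^{-1}E(A+xI)^{-1}\big]\,dx .
\]
The function $g$ is homogeneous of degree $-1$.
It is nonincreasing in the positive semi-definite order, because inversion reverses this order and $\tr[EBEB]$ is nondecreasing in $B\succeq0$.
Hence
\[
G(s)\coloneqq(1-s)f''(s)=g\Big(\rho+\frac{s}{1-s}\hat\rho\Big)
\]
is nonincreasing on $[0,1)$.
Taylor's formula and continuity of $f$ give $f(1)=\int_0^1G(s)\,ds$.
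The weight $(\frac12-s)_+/(1-s)$ is also nonincreasing, so Chebyshev's integral inequality yields
\[
f(\tfrac12)=\int_0^1\frac{(\frac12-s)_+}{1-s}\,G(s)\,ds\ge f(1)\int_0^{1/2}\frac{\frac12-s}{1-s}\,ds=\frac{1-\log2}{2}\,f(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Condition on $F_1,\dots,F_n$, which fixes the bins.
The $Y_t$ remain independent, and by matrix calibration $Y_t$ has density matrix $F_t$.
In particular, $\widehat{\mathcal R}$ is almost surely finite.
With the predictions $M_t$ of Corollary~\ref{cor:recal},
\[
n\Cal-\sum_b\log C_{n_b,d}\le\sum_{t=1}^n\big(\ell(F_t,Y_t)-\ell(M_t,Y_t)\big).
\]
By Lemma~\ref{lem:evalue}, applied one round at a time, the exponential of the right side has conditional expectation at most one.
Markov's inequality gives Equation~\eqref{eq:test1}.

If the bins are level sets of $F$, then $n\Cal=\sum_bn_bD(\hat\rho_b,F^{(b)})$ is a sum of at most $B$ conditionally independent terms.
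Theorem~\ref{th:moment} gives $\E\exp\big((1-\log2)\,n\Cal\big)\le e^{Bd/2}$.
Since $1-\log2>\frac14$, Markov's inequality gives Equation~\eqref{eq:test2}.
\end{proof}

\end{document}
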